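# An Algorithm for Finding a Hidden Analytic Pair Interaction in Almost Linear Time When Errors Have Light Tails

Claude

*Autonomous unpublished manuscript*

We show that nonparametric model choice can be carried out in almost linear time even when each explanatory variable, taken alone, is independent of the response. Suppose the response is a fixed real analytic function of $r$ out of $p$ continuous variables, plus an independent error with a tail lighter than every exponential. Suppose the interaction graph has no cycles, as is automatic when $r=2$. Suppose also that the relevant variables have a positive density on a box, and that pairs of irrelevant variables have bounded conditional densities on the quantile scale. Then, for every $\delta>0$, a rank-based algorithm selects exactly the relevant variables, with probability tending to 1, using $O(\log p)$ observations and $p^{1+\delta+o(1)}$ operations. The exponent does not depend on the strength of the interactions. The algorithm retains observations with extreme responses and looks for variables that put them in the same order. We also treat higher-order interactions, and show that exponential tails obstruct this speed, unconditionally for bucketing procedures and otherwise by reduction from the light bulb problem. The results are asymptotic and the constants are large.

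## 1. INTRODUCTION

When a response depends on a few of $p$ variables, and $p$ is very large, even a search over all pairs can be too expensive. Most fast methods therefore begin by examining the variables singly. This is true of independence screening (Fan and Lv, 2008; Li *et al.*, 2012) and of forward methods based on heredity (Hao and Zhang, 2014). It is also true of the NOVAS algorithm of Ferraty and Hall (2014), which ranks variables by cross-validation and forms pairs from the best $\sqrt p$.

Ferraty and Hall note that NOVAS needs relevant variables to show some effect in isolation, and they doubt that a model-free method can avoid this requirement. They also suggest that weighting the observations might overcome the symmetries that hide an interaction. These remarks lead to a question. Can weights expose a pair of variables, each independent of the response, within a budget almost linear in $p$ and without a model for the interaction?

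Existing methods that dispense with marginal effects fall short of that budget. The *xyz* algorithm of Thanei *et al.* (2018) finds product interactions in time $p^\alpha$, where $\alpha$ is near 1 for strong interactions and approaches 2 for weak ones. For independent variables, one can instead use algorithms for the light bulb problem, that of finding one correlated pair among $p$ random sign vectors. Fast matrix multiplication solves this problem with an exponent that does not depend on the correlation (Valiant, 2015). Karppa *et al.* (2018) obtained the exponent $2\omega/3$, where $\omega\ge2$ is the matrix multiplication exponent. This is the best published bound that we know for weak signals, and it is at least $4/3$ whatever the value of $\omega$. Statistical query algorithms with constant tolerance need order $p^2$ queries (Joshi *et al.*, 2024).

We show that the answer depends on the tails of the error distribution. For light tails, including the normal, the exponent can be brought arbitrarily close to 1 for every fixed analytic function of two variables, and more generally for analytic functions whose interaction graph has no cycles. Under the design conditions of Section 4.2 the variables may be dependent, and the sample size is of order $\log p$, which cannot be improved in general (Comminges and Dalalyan, 2012). The useful weights act on the response. For exponential tails we give two lower bounds.

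Several ingredients have precedents. Kocaoglu *et al.* (2014) learn sparse Boolean polynomials from the examples at which the maximum is attained, and Chen and Meka (2020) use large responses to find relevant directions under Gaussian designs. Repeated hashing of randomly chosen rows goes back to Paturi *et al.* (1995) and Indyk and Motwani (1998), and Yagnik *et al.* (2011) hash by ordinal comparisons. Our lower bound for bucketing follows the approach of Dubiner (2010) and O'Donnell *et al.* (2014). The new observation is that light tails and analyticity together turn an arbitrarily weak interaction into a nearly exact monotone relation, which can be found without being estimated.

The algorithm is given in Section 2 and illustrated in Section 3. Its properties are stated in Section 4 and proved in the appendices.

## 2. METHODOLOGY

### 2.1. Ranks and weights.

We observe independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, where $X_i=(X_{i1},\ldots,X_{ip})$. If $n>(\log p)^2$ we keep only the first $\lfloor(\log p)^2\rfloor$ rows, and redefine $n$ accordingly. Write $u^{\mathcal J}$ for the subvector of $u$ indexed by $\mathcal J$.

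Let $\hat U_{ij}$ be the rank of $X_{ij}$ within column $j$, divided by $n$, and define $\hat V_i$ similarly from the responses. For $u\in(0,1]$, call $b_k(u)=\lceil ku\rceil$ the *$k$-bin* of $u$. Put
$$K=\lfloor (n/\log p)^{1/5}\rfloor .$$

Let $\mathcal J$ be the set of variables selected so far. A *window* $W$ is a product of $|\mathcal J|+1$ intervals $(a,b]\subseteq(0,1]$ whose endpoints are fractions with denominators at most $K$. It gives weight 1 to the rows in
$$\mathcal T_W=\{i:(\hat V_i,\hat U_i^{\mathcal J})\in W\},$$
and weight 0 to the others. The window is *used* if $|\mathcal T_W|\ge n/K$.

### 2.2. Overview of algorithm.

If the error has a light upper tail, a very large response indicates that the regression function is close to its maximum. For an analytic function of two variables, the maximisers lie on countably many points, lines parallel to an axis, and monotone arcs. Among rows with large responses, therefore, either one variable often lies close to a fixed value, or two variables often lie close to a monotone arc. The first possibility is easy to detect.

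In the second case, the two variables put $k$ such rows in the same order, or in opposite orders, with a probability that decays only exponentially in $k$. For an irrelevant variable that probability is about $1/k!$. Since $k!$ outgrows every exponential, a random list of orderings can be long enough to separate all the irrelevant variables, and yet agree for the relevant pair with probability at least $p^{-\delta/2}$. Agreements are found by sorting, so pairs are never enumerated.

### 2.3. Details of algorithm.

The inputs are a number $\delta\in(0,1)$ and an integer $k_0$. Start with $\mathcal J=\emptyset$. A *pass* carries out the following steps for each used window $W$ and each $k\ge k_0$ with $k!\le K$. Only variables outside $\mathcal J$ are considered.

*Step 1: Single variables.* Select $j$ if a proportion at least $k^{-1/2}$ of the values $\hat U_{ij}$, $i\in\mathcal T_W$, lie in one $k$-bin.

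*Step 2: Pairs.* Put $t=\lceil 8\log p/\log k!\rceil$ and perform $\lceil p^\delta\rceil$ independent trials. In each trial draw $t$ independent blocks, each consisting of $k$ rows sampled without replacement from $\mathcal T_W$. The *word* of a variable is the list of the $t$ orderings that it induces on these blocks. Select $j$ and $j'$ if their words are equal, or become equal when all the orderings in one word are reversed.

As soon as a selection is made, add it to $\mathcal J$ and begin a new pass. Stop after a pass in which nothing is selected.

For interactions of higher order we use a variant, called the *algorithm of order $d$*, in which Step 2 is replaced by the following.

*Step 2′: One variable determined by $d$ others.* Put $t=\lceil(2d+6)\log p/\log k\rceil$. For each $m$ with $m!\le K$, and each map $\phi:\{1,\ldots,m\}^d\to\{1,\ldots,k\}$, perform $\lceil p^\delta\rceil$ independent trials. In each trial draw $t$ rows with replacement from $\mathcal T_W$. Give variable $j$ the word formed by the values $b_k(\hat U_{ij})$ on these rows. Give each $d$-tuple $I$ of variables, with repetitions allowed, the word formed by the values $\phi\{b_m(\hat U_i^I)\}$. Select $j$ if its word equals that of a tuple not containing $j$.

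### 2.4. Practical issues.

An operation means an arithmetic step, comparison, memory access or random draw. A trial of Step 2 sorts at most $2p$ words of polylogarithmic length. A trial of Step 2′ sorts at most $p$ words and makes at most $p^d$ binary searches.

While $|\mathcal J|\le r$ there are at most $K^{4(r+1)}$ windows, and $K\le(\log p)^{1/5}$. The number of maps $\phi$ is $\exp\{O((\log K)^{d+1})\}=p^{o(1)}$. Hence a pass takes $p^{1+\delta+o(1)}$ operations, or $p^{d+\delta+o(1)}$ for the variant.

The constants have been chosen to keep the proofs short. They lead to sample sizes far beyond practical ones, and we make no claim about finite-sample performance.

## 3. A HIDDEN PAIR

Let $X_i$ be uniform on $[0,1]^p$, let $\beta>0$, and let
$$Y_i=\beta\cos\{2\pi(X_{i1}-X_{i2})\}+\epsilon_i. \tag{3.1}$$
Each variable is independent of the response. Given the responses, column 1 and the $p-2$ irrelevant columns are independent and identically distributed.

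Rank the variables by any fixed function of a single column and the responses, breaking ties at random. Variable 1 then lies among the best $\sqrt q$ with probability at most $\sqrt q/(p-1)$. Thus NOVAS needs a budget $q$ of order $p^2$, whatever its weight function. More generally, a weight depending only on the fitted variables cancels from the conditional mean in formula (5.2) of Ferraty and Hall (2014), so asymmetry of that weight cannot create a main effect.

Now suppose that $\epsilon_i$ is normal $N(0,\sigma^2)$. Given $Y_i=y$, the density of $X_{i1}-X_{i2}$ modulo 1 is proportional to
$$\exp\big[\{\beta y\cos(2\pi u)-\tfrac12\beta^2\cos^2(2\pi u)\}/\sigma^2\big].$$
As $y\to\infty$ this concentrates at zero, however small $\beta/\sigma$ may be. Each variable remains uniform, but the two become almost equal, and Step 2 finds them. For Laplace errors the conditional density stays bounded, and this concentration does not occur.

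## 4. THEORETICAL PROPERTIES

### 4.1. Main results.

We label the relevant variables $1,\ldots,r$, and write $g$ for the regression function. The algorithm knows neither $r$ nor $g$. For analytic $g$, the *interaction graph* joins $a$ and $b$ when $\partial_a\partial_b g\not\equiv0$. A graph is *$d$-degenerate* if every nonempty set of vertices contains a vertex with at most $d$ neighbours in that set. The 1-degenerate graphs are those without cycles, and every graph on $r$ vertices is $(r-1)$-degenerate. Assumptions (4.1)–(4.4) are stated in Section 4.2.

**Theorem 1.** *Assume (4.1)–(4.3), with $d=1$. Suppose that $g$ is real analytic, depends on each of its arguments, and has an interaction graph without cycles; or, more generally, that (4.4) holds with monotone sheets. Then for each $\delta\in(0,1)$ there is a constant $A$ such that the following holds whenever $n\ge A\log p$. With probability tending to 1 as $p\to\infty$, the algorithm selects exactly $\{1,\ldots,r\}$ and stops after at most $p^{1+\delta+o(1)}$ operations.*

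**Theorem 2.** *Fix $d\ge1$ and assume (4.1)–(4.3). Suppose that $g$ is real analytic, depends on each of its arguments, and has a $d$-degenerate interaction graph; or, more generally, that (4.4) holds. Then the conclusion of Theorem 1 holds for the algorithm of order $d$, with $p^{d+\delta+o(1)}$ operations.*

The constant $A$ depends only on $\delta$, $d$, $k_0$, $g$, and the laws of the error and the relevant variables. It is not an input to the algorithm, and $n/\log p\to\infty$ suffices for every model covered. Any estimator fitted to the selected variables coincides, with probability tending to 1, with its oracle counterpart.

### 4.2. Assumptions.

Let $U_j=F_j(X_j)$, where $F_j$ is the distribution function of a generic $X_j$.

**(4.1)** We have $Y=g(X_1,\ldots,X_r)+\epsilon$, with $\epsilon$ independent of $X$. The integer $r$, the function $g$, and the laws of $\epsilon$ and $(X_1,\ldots,X_r)$ do not depend on $p$. The vector $(X_1,\ldots,X_r)$ has a density that is positive on a product $D$ of open intervals, possibly unbounded, and zero elsewhere. The function $g$ is continuous on $D$. The response and all $p$ variables have continuous distribution functions.

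**(4.2)** There is a constant $C\ge1$ such that, for every set $I$ of at most $d+1$ irrelevant indices, $U^I$ has a conditional density given $(X_1,\ldots,X_r)$ that is bounded by $C$. The input $k_0$ is fixed and satisfies $k_0\ge6C^2$.

**(4.3)** $E(e^{\lambda\epsilon})<\infty$ for all $\lambda>0$.

A *sheet of order $|I|$* is a set of the form $\{x:x^I\in Q,\ x_c=\psi(x^I)\}$, where $c\notin I$, and $\psi$ is a continuous map from a compact set $Q$ into the $c$th side of $D$. Here $Q$ lies in the projection of $D$ onto the coordinates in $I$. A sheet of order 0 is a hyperplane $x_c=\text{constant}$. A sheet is *monotone* if it has order 0, or has order 1 and $\psi$ is monotone.

**(4.4)** For each proper subset $\mathcal J$ of $\{1,\ldots,r\}$ there is a value of $x^{\mathcal J}$ with the following property. The maximisers of $g(x^{\mathcal J},\cdot)$, if there are any, are contained in countably many sheets of order at most $d$ in the remaining coordinates.

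### 4.3. Discussion of assumptions.

Condition (4.2) holds with $C=1$ for independent variables. It also holds if the copula densities of up to $r+d+1$ variables are bounded above, and that of the relevant variables is bounded below. This resembles condition (5.4)(c) of Ferraty and Hall (2014). It permits strong nonlinear dependence, but excludes normal copulas in which an irrelevant variable is correlated with another variable.

Condition (4.3) covers normal, bounded and zero errors. For analytic $g$ it may be imposed on $-\epsilon$ instead, since the windows include both tails of the response.

Condition (4.4) rules out a plateau at the maximum. It holds with sheets of order 0 whenever the sets of maximisers are countable or empty, whatever the order of the interactions. In particular Theorem 1 covers $g(x)=x_1\cdots x_r$, the example that Ferraty and Hall identify as difficult for NOVAS. We do not know whether almost linear time is possible for every analytic sum of pairwise terms when the graph has cycles.

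### 4.4. The role of light tails and thin peaks.

A *bucketing procedure* uses the responses and independent random numbers to choose countably many pairs $(A_m,B_m)$ of Borel subsets of $[0,1]^n$. It *examines* two variables if, for some $m$, one of their columns lies in $A_m$ and the other in $B_m$. Its *work* is the sum over $m$ of three counts: the columns in $A_m$, the columns in $B_m$, and the ordered pairs of distinct columns in $A_m\times B_m$. Step 2 of the first pass is such a procedure.

A *parity example* with correlation $\rho\in(0,1)$ consists of a uniform vector $\xi\in\{-1,1\}^p$ and a sign $\zeta$ satisfying $E(\zeta\mid\xi)=\rho\,\xi_a\xi_b$, where $a\ne b$ are unknown.

**Theorem 3.** *Let $X$ be uniform on $[0,1]^p$, with $p\ge4$, and let $Y=g(X_1,X_2)+\epsilon$, with $\epsilon$ independent of $X$.*

*(a) Suppose that one of the following holds:*

- *(i) $g$ is bounded, each of $X_1$ and $X_2$ is independent of $Y$, and $\epsilon$ has a Lipschitz log-density on the real line;*
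- *(ii) $\epsilon$ is normal and nondegenerate, and $g=\gamma(x_1-x_2)$, where $\gamma$ is continuous, has period 1, and attains both its maximum and its minimum on sets of positive measure.*

*Then there is a $\kappa>1$, not depending on $n$ or $p$, such that every bucketing procedure examines $\{1,2\}$ with probability at most $2(p-3)^{-\kappa}E(\mathrm{work})$.*

*(b) Suppose that the log-density of $\epsilon$ has Lipschitz constant $\Lambda$ on the real line, and that $4\beta\Lambda e^{2\beta\Lambda}\le\rho$. Then independent parity examples can be converted into independent observations from model (3.1), with relevant variables $a$ and $b$. Each observation uses on average at most two examples and $O(p)$ operations, if a draw from a univariate law not depending on $p$ counts as one operation.*

A light bulb instance yields parity examples, with probability $1/2$, if we fix a random subset of the columns and multiply it by a fresh sign $\zeta$ in each row. So any algorithm with the guarantee of Theorem 1 for Laplace, logistic or Student errors would solve the light bulb problem in almost linear time, for every fixed $\rho$. We know of no such algorithm.

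For log-concave errors, part (a) is an exact converse to Theorem 1.

**Corollary.** *In the setting of Theorem 3, let $g$ be bounded, analytic and nonconstant, let each of $X_1,X_2$ be independent of $Y$, and let $\epsilon$ have a log-concave density. The following are equivalent:*

- *For every $\delta>0$, some bucketing procedure with $n=O(\log p)$ and expected work at most $p^{1+\delta+o(1)}$ examines $\{1,2\}$ with probability tending to 1.*
- *Either $\epsilon$ or $-\epsilon$ satisfies (4.3).*

## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

Put $\mathcal R=\{1,\ldots,r\}$ and $V=F_Y(Y)$, where $F_Y$ is the distribution function of $Y$. The variables $V,U_1,\ldots,U_p$ are each uniform on $(0,1)$.

### A.1. Analytic functions satisfy (4.4).

Let $g$ be analytic and depend on each argument, and let its interaction graph be $d$-degenerate. Given $\mathcal J\subsetneq\mathcal R$, choose $b\in\mathcal R\setminus\mathcal J$ with at most $d$ neighbours outside $\mathcal J$. Choose $x^{\mathcal J}$ so that $h=\partial_b g(x^{\mathcal J},\cdot)$ is not identically zero. Then $h$ depends only on $x_b$ and those neighbours, and it vanishes at every maximiser of $g(x^{\mathcal J},\cdot)$.

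At any zero of $h$, some derivative of $h$ is nonzero, by analyticity. Taking one of lowest order, we see that the zero belongs to a set $\{h_1=0,\ \partial_c h_1\ne0\}$, where $h_1$ is $h$ or one of its derivatives. There are countably many such sets. By the implicit function theorem, each is covered by countably many graphs, over compact boxes, that express $x_c$ as an analytic function of at most $d$ other coordinates. This proves (4.4).

When $d=1$, each of these functions is constant or has finitely many critical points on its compact interval. The sheets can then be taken to be monotone.

### A.2. Sampling error.

For a window $W$ associated with $\mathcal J\subseteq\mathcal R$, let $P_W$ be the law of $U$ given $(V,U^{\mathcal J})\in W$. Let $E_+$, respectively $E_-$, be the event that $k$ points are strictly ordered by each of coordinates $j$ and $j'$, and that the two orders are the same, respectively opposite. The three steps involve the *agreement probabilities*
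$$P_W\{b_k(U_j)=a\},\qquad P_W^{\otimes k}(E_\pm),\qquad P_W\big[b_k(U_j)=\phi\{b_m(U^I)\}\big]. \tag{A.1}$$
Their sample versions use the vectors $\hat U_i$, $i\in\mathcal T_W$, with the $k$ points in the second case drawn without replacement. Given the data, the probability of a specified match in one trial of Step 2 or 2′ is the $t$th power of the corresponding sample version.

**Lemma 1.** *There is a $K_1$, depending only on $r$ and $d$, such that the following holds with probability at least $1-p^{-2}$ when $K\ge K_1$ and $p$ is large. For every $\mathcal J\subseteq\mathcal R$ and every window, $|\mathcal T_W|/n$ is within $1/K$ of the probability of $W$. For every used window, each quantity in (A.1) with $k!,m!\le K$ is within $1/K$ of its sample version.*

*Proof.* Put $\ell=r+d+2$, and consider boxes that restrict at most $\ell$ coordinates of $(V,U)$. Since $n\le(\log p)^2$, at most $p^{2\ell}$ of these boxes have endpoints in $n^{-1}\mathbb Z$. By Hoeffding's inequality, with probability at least $1-2p^{-2\ell}$ all their empirical frequencies are within $(2\ell\log p/n)^{1/2}$ of their probabilities.

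Any box lies between two such grid boxes whose probabilities differ by at most $2\ell/n$. Hence the error for every box is at most
$$\Delta=(2\ell\log p/n)^{1/2}+2\ell/n=O(K^{-5/2}).$$
In particular $|\hat U_{ij}-U_{ij}|\le\Delta$ and $|\hat V_i-V_i|\le\Delta$. Enlarging and shrinking boxes by $\Delta$ shows that frequencies computed from ranks are in error by at most $(2\ell+1)\Delta$.

For a used window, conditional frequencies of boxes are therefore in error by at most $\Delta_1=2K(2\ell+1)\Delta=O(K^{-3/2})$. The first event in (A.1) is a box, and the third is a disjoint union of at most $m^d$ boxes.

If all but one of the $k$ points are fixed, the corresponding section of $E_\pm$ is empty or a disjoint union of $k$ boxes. Changing the law of one point at a time gives an error of at most $k^2\Delta_1$. Sampling without replacement adds at most $k^2K/n\le k^2K^{-4}$. Since $k,m=O(\log K)$, all these errors are below $1/K$ for large $K$. ∎

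From now on we condition on data for which the conclusion of Lemma 1 holds. Each pass uses fresh random draws.

### A.3. Irrelevant variables are not selected.

Suppose that $\mathcal J\subseteq\mathcal R$ and that $j$ is irrelevant. Membership of a window is determined by $(U^{\mathcal R},\epsilon)$. Given these, any $d+1$ or fewer irrelevant coordinates have joint density at most $C$. Integrating first over coordinate $j$, we see that the three probabilities in (A.1) are at most $C/k$, $C^k/k!$ and $C/k$. In the third case we use the fact that $j\notin I$.

Since $1/K\le1/k!$, the sample versions are at most twice these bounds. The condition $k\ge6C^2$ gives $k!\ge(k/e)^k\ge4C^{2k}$, and so
$$2C/k<k^{-1/2},\qquad 2C^k/k!\le(k!)^{-1/2}.$$

Thus Step 1 never selects $j$. In one trial of Step 2, a given pair containing $j$ matches with probability at most $2(k!)^{-t/2}\le2p^{-4}$. In one trial of Step 2′, a given tuple matches $j$ with probability at most $k^{-t/2}\le p^{-d-3}$.

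Now sum over pairs or tuples and variables, over at most $p$ trials, and over the $p^{o(1)}$ choices of $(W,k,m,\phi)$. The probability that a pass selects any irrelevant variable is at most $p^{-1+o(1)}$.

### A.4. Large responses concentrate near the maximisers.

For $j\in\mathcal R$, the function $F_j$ is an increasing homeomorphism from the $j$th side of $D$ onto $(0,1)$. Write $G$ for $g$ on the quantile scale. Sheets and monotone sheets keep their form on that scale.

Fix $\mathcal J\subsetneq\mathcal R$, and write $U^{\mathcal R}=(U',U'')$, where $U'=U^{\mathcal J}$. Let $u'_0$ correspond to the value in (4.4). Let $Z$ be the union of the boundary of $[0,1]^{\mathcal R\setminus\mathcal J}$ and the set of maximisers of $G(u_0',\cdot)$. The set $Z$ is compact.

**Lemma 2.** *There is a sequence of windows with rational endpoints and positive probabilities, not depending on $n$ or $p$, under which the law of $U''$ converges weakly to a probability measure $\mu$ supported on $Z$.*

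*Proof.* Put $H(z)=P(\epsilon>z)$. For every $\eta>0$,
$$\inf_{z:\,H(z)>0}\ H(z+\eta)/H(z)=0. \tag{A.2}$$
Otherwise, iteration would bound $H$ below by an exponential function, contradicting (4.3).

Let $N$ be a relatively open neighbourhood of $Z$ in the closed cube, and let $Q$ be its complement. We show that a window can make the conditional probability of $Q$ arbitrarily small, and we may assume that $Q$ is nonempty.

The set $Q$ is compact, lies in the open cube, and contains no maximiser. So there are $a$, $\eta>0$ and an interior point $u''_*$ such that $G(u_0',\cdot)<a$ on $Q$ and $G(u'_0,u''_*)>a+\eta$. By continuity, there is a small box $B$ about $u_0'$, with rational endpoints, such that $G\le a$ on $B\times Q$. Positivity of the design density gives
$$\alpha_0=P\{U'\in B,\ G(U^{\mathcal R})>a+\eta\}>0 .$$

Whenever $H(y-a-\eta)>0$, it follows that
$$P(U''\in Q\mid U'\in B,\ Y>y)\le\frac{H(y-a)}{\alpha_0\,H(y-a-\eta)} .$$
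By (A.2) the right side can be made arbitrarily small. The event $\{Y>y\}$ agrees almost surely with $\{V>F_Y(y)\}$. Since $V$ has no atoms, we may move this threshold to a nearby rational number.

Apply this construction to neighbourhoods shrinking to $Z$, and extract a weakly convergent subsequence. ∎

### A.5. Each pass finds a relevant variable.

In each of the cases below we first choose $k\ge k_0$, then $m$ if it is needed, and then a window from Lemma 2. All these choices are independent of $n$ and $p$. Once $K$ exceeds a constant, Lemma 1 shows that the algorithm uses them. We repeatedly apply the fact that, under weak convergence, the lower limit of the probabilities of an open set is at least its limiting probability.

*Case 1: Some coordinate $u_c$ has an atom under $\mu$, of mass $\alpha>0$.* Take $k\ge(8/\alpha)^2$. The open interval of length $1/k$ centred at the atom meets at most two $k$-bins, and under some window it has probability at least $\alpha/2$. One bin therefore has probability at least $\alpha/4$. For large $K$ its sample frequency is at least $\alpha/8\ge k^{-1/2}$, so Step 1 selects $c$.

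If Case 1 does not apply, then $\mu$ gives no mass to the boundary or to sheets of order 0. By (4.4), some sheet $\Gamma=\{u:u^I\in Q,\ u_c=\psi(u^I)\}$ with $1\le|I|\le d$ has mass $\alpha>0$.

*Case 2: No atoms, in the setting of Theorem 1.* Here $I=\{j\}$ and $\psi$ is monotone. Independent points from $\mu$ almost surely have distinct coordinates. If $k$ such points all lie on $\Gamma$, then coordinates $j$ and $c$ order them in the same way or in opposite ways, according to the direction of $\psi$. Hence $\mu^{\otimes k}(E)\ge\alpha^k$ for one of the open sets $E=E_\pm$.

Choose $k$ so large that
$$8\log(4\alpha^{-k})/\log k!\le\delta/2 .$$
This is possible because $k/\log k!\to0$. Products of weakly convergent measures converge weakly, so some window satisfies $P_W^{\otimes k}(E)\ge\alpha^k/2$. For large $K$ the sample version is at least $\alpha^k/4$. Each trial of Step 2 then matches $j$ and $c$ with probability at least
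$$(\alpha^k/4)^t\ge(\alpha^k/4)\,p^{-\delta/2}.$$
The probability that all $\lceil p^\delta\rceil$ trials fail tends to zero.

*Case 3: No atoms, in the setting of Theorem 2.* Choose $k$ so that $(2d+6)\log(16/\alpha)/\log k\le\delta/2$. By uniform continuity, choose $m\ge k$ so that $\psi$ differs by at most $1/k$ between points of $Q$ at sup-distance at most $3/m$.

Let $O$ be the open set of points at sup-distance less than $1/m$ from $\Gamma$. If two points of $O$ have the same value of $b_m(u^I)$, their $c$th coordinates differ by at most $2/m+1/k\le3/k$. So, on $O$, each value of $b_m(u^I)$ is compatible with at most four values of $b_k(u_c)$.

Take a window with $P_W(O)\ge\alpha/2$, and let $\phi$ choose the most probable $k$-bin of $u_c$ given $b_m(u^I)$. If $|I|<d$, repeat an index to obtain a $d$-tuple. The third probability in (A.1) is then at least $\alpha/8$, and for large $K$ its sample version is at least $\alpha/16$. A trial of Step 2′ succeeds with probability at least $(\alpha/16)p^{-\delta/2}$. Again, the probability that every trial fails tends to zero.

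There are finitely many sets $\mathcal J\subsetneq\mathcal R$, so one constant $K_0\ge K_1$ serves for all of them. Put $A=K_0^5$. With probability tending to 1, each pass with $\mathcal J\ne\mathcal R$ makes a selection, and by Section A.3 every selection is relevant. The algorithm therefore reaches $\mathcal R$ and stops within $r+1$ passes. The operation counts in Section 2.4 complete the proofs of both theorems. ∎

## APPENDIX B: PROOFS OF THEOREM 3 AND THE COROLLARY

Let $f$ be the error density and $f_Y$ the response density. The conditional density of $(X_1,X_2)$ given $Y=y$ is $f_y=f(y-g)/f_Y(y)$.

### B.1. Part (a).

For almost every $y$, the density $f_y$ has uniform marginals. Let $S_y$ be the integral operator with kernel $f_y-1$. We first find $M\ge1$ and $\lambda<1$, independent of $y$, such that
$$f_y\le M,\qquad \|S_y\|_{2\to2}\le\lambda. \tag{B.1}$$

In case (i), there is a $c\in(0,1)$ with $c\le f_y\le1/c$. The function $(f_y-c)/(1-c)$ is again a density with uniform marginals, and so defines a contraction on $L^2$. Thus $M=1/c$ and $\lambda=1-c$ will do.

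In case (ii), suppose that each extreme value of $\gamma$ is attained on a subset of $[0,1]$ of measure at least $\alpha$. If $y$ lies outside the range of $\gamma$, then $f_y\le1/\alpha$. For the remaining $y$, the density $f_y$ is uniformly bounded by continuity. This gives $M$.

Here $S_y$ is a convolution, so its norm is the supremum of the moduli of the nonconstant Fourier coefficients of $f_y$, regarded as a function of $u=x_1-x_2$. For an integer $\nu\ne0$, the set on which $\cos(2\pi\nu u+\theta)>\cos\{\pi/(2M)\}$ has measure $1/(2M)$. Its probability under $f_y$ is therefore at most $1/2$. We may take $\lambda=\frac12+\frac12\cos\{\pi/(2M)\}$.

By (B.1) and the Riesz–Thorin theorem, for $1<s<2$ and its conjugate exponent $s'$,
$$\|S_y\|_{s\to s'}\le\lambda^{2-2/s}M^{2/s-1}.$$
Fix $s$ so close to 2 that the right side is at most $s-1$. Theorem 1 of Ricard and Xu (2016) gives, for real $h\in L^s$ on a probability space and $1<s\le2$,
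$$(Eh)^2+(s-1)\|h-Eh\|_s^2\le\|h\|_s^2 .$$
Together with the Cauchy–Schwarz inequality, this yields, for nonnegative $h_1,h_2$,
$$\iint f_y\,h_1h_2\le Eh_1\,Eh_2+(s-1)\|h_1-Eh_1\|_s\|h_2-Eh_2\|_s\le\|h_1\|_s\|h_2\|_s .$$

Apply this inequality to one row at a time. Given the responses, columns 1 and 2 lie in $A_m$ and $B_m$ respectively with probability at most $(|A_m||B_m|)^{1/s}$, where $|\cdot|$ denotes Lebesgue measure. The same holds with the columns interchanged.

Put $\kappa=2/s\in(1,2)$ and $z_m=(p-3)(|A_m||B_m|)^{1/2}$. The conditional probability of examining $\{1,2\}$ is at most $2(p-3)^{-\kappa}\sum_m z_m^\kappa$. The irrelevant columns alone contribute conditional expected work at least
$$\sum_m(2z_m+z_m^2)\ge\sum_m z_m^\kappa .$$
Taking expectations proves (a).

### B.2. Part (b).

In model (3.1), $f_y$ is an even function of $u=x_1-x_2$. Write
$$f_y(u)=1+\sum_{\nu\ge1}c_\nu(y)\cos(2\pi\nu u).$$
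The Lipschitz condition gives $|f_y'|\le2\pi\beta\Lambda e^{2\beta\Lambda}$ almost everywhere. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_\nu|c_\nu(y)|\le\|f_y'\|_2/\sqrt{12}\le2\beta\Lambda e^{2\beta\Lambda}\le\rho/2 .$$

Draw $Y$ from $f_Y$. Choose $\nu\ge1$ with probability $2|c_\nu(Y)|/\rho$. With the remaining probability, output $Y$ together with a uniform vector $X$.

If $\nu$ has been chosen, read parity examples until $\zeta=\operatorname{sign}c_\nu(Y)$. This takes two examples on average. Draw $\theta$ uniformly from $[0,2\pi]$, and then draw $X_1,\ldots,X_p$ independently from the densities $1+\xi_j\cos(2\pi\nu x+\theta)$ on $[0,1]$.

Given $\zeta$, the vector $\xi$ has probabilities $2^{-p}(1+\rho\zeta\xi_a\xi_b)$. Averaging over $\xi$ gives $X$ the density
$$1+\rho\zeta\cos(2\pi\nu x_a+\theta)\cos(2\pi\nu x_b+\theta).$$
Averaging over $\theta$ turns this into $1+\frac12\rho\zeta\cos\{2\pi\nu(x_a-x_b)\}$. Finally, averaging over $\nu$ gives $f_y(x_a-x_b)$ at $y=Y$. This is the required conditional density. ∎

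### B.3. The corollary.

If neither $\epsilon$ nor $-\epsilon$ satisfies (4.3), then the concave function $\log f$ is finite everywhere and has finite limiting slopes. It is therefore Lipschitz, and Theorem 3(a) excludes the first statement.

Conversely, suppose that one tail is light. Changing signs if necessary, assume that it is the upper tail. The function $g$ depends on both arguments, since it is nonconstant and each variable is independent of $Y$. When $\mathcal J=\emptyset$, every window leaves both marginals uniform. So $\mu$ has uniform marginals and Case 2 of Section A.5 applies.

Step 2 of the first pass, with all its trials carried out, thus examines $\{1,2\}$ with probability tending to 1. By Lemma 1 and Section A.3, each trial produces $O(1)$ matching pairs on average. The expected work is therefore at most $p^{1+\delta+o(1)}$. ∎
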